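# Complete Entropic Bottleneck Constraints from $f$-separation Relations in Directed Acyclic Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Finkelstein, Zjawin, Wolfe, Shpitser and Spekkens showed that an $e$-separation relation in a hidden variable DAG bounds a conditional mutual information by the entropy of a bottleneck. We determine exactly when a bound of this kind exists. For arbitrary, possibly overlapping sets $A,B,C,D,E$, with $D$ discrete, we give a graphical criterion, called $f$-separation, that holds if and only if the DAG implies $I(A:B\mid C)\le\kappa\,H(D\mid E)$ for some constant $\kappa$. The criterion can be checked in polynomial time. When it fails, the left side can be arbitrarily large while the right side is zero. When it holds, $\kappa=2|D|$ suffices, and this is optimal in general. The constant drops to $1$ on a class of inequalities that strictly contains those of Finkelstein et al. We also obtain a complete description of the conditional independences implied by a DAG together with one arbitrary functional dependence.

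## 1 Introduction

When a causal hypothesis is expressed as a directed acyclic graph (DAG), it can be tested through the constraints that the graph places on observed data. In the presence of hidden variables these include inequalities, which are expensive to derive by general elimination methods. It is therefore useful to have inequalities that can be read off the graph.

Finkelstein et al. [1] supplied such a family. If deleting a set $D$ separates $A$ from $B$ given $C$, then $I(A:B\mid C,D)\le H(D)$. Under further conditions on descendants, the entropy may be conditioned on $C$, or on $A$ and $C$. This leaves a general question. *Which conditional entropies control which conditional mutual informations in a given DAG?* Deletion alone cannot answer it, because the triangle scenario has such a constraint and no $e$-separation relation.

Our answer starts from the extreme case in which $D$ is a function of $E$. A variable in $D$ may then still transmit information, but only information that $E$ also holds. So instead of deleting the variable, we give it new parents. These are the sources that $E$ can learn and that the variable can read without exposing them to $C$. We prove that $d$-separation in this rewired graph describes the extreme case exactly, and that every independence found in this way degrades at most linearly in $H(D\mid E)$.

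Section 2 fixes notation. Section 3 states the criterion and the main theorem, and Section 4 gives applications. We review earlier work in Section 5 and conclude in Section 6. Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Causal Inference Background

Let $\mathcal G$ be a DAG on a finite set $V$. We identify vertices with random variables. A distribution is *in the model* of $\mathcal G$ if it arises from structural equations $v=\varphi_v(\mathrm{pa}(v),\epsilon_v)$ with independent noises $\epsilon_v$. State spaces are standard Borel and are not fixed in advance. Our results apply to any sets of vertices, and they constrain the observed distribution when those sets are observed.

The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$. We write $\mathrm{an}(S)$ for the ancestors of $S$, including $S$. The *moral graph* $M_{\mathcal G}(S)$ has vertex set $\mathrm{an}(S)$. Two of its vertices are adjacent if both lie in the family of some $t\in\mathrm{an}(S)$, called a *witness* of the edge. Paths may have length zero. A path *avoids* a set if none of its vertices, endpoints included, lies in that set.

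**Definition 1 ($d$-separation).** We write $(X\perp_d Y\mid Z)$ if no path from $X$ to $Y$ in $M_{\mathcal G}(X\cup Y\cup Z)$ avoids $Z$.

This says that $X\setminus Z$ and $Y\setminus Z$ are disjoint and $d$-separated by $Z$ in the usual sense, and it implies $X\perp Y\mid Z$ throughout the model [2]. We will often use the following fact.

> **(S)** Adding or deleting edges directed out of $Z$, while keeping the graph acyclic, does not affect $d$-separation given $Z$.

Indeed, a path that uses such an edge is blocked at the tail of that edge.

**Definition 2 ($e$-separation [3]).** For disjoint sets, $(A\perp_e B\mid C\text{ upon }\neg D)$ means that $(A\perp_d B\mid C)$ holds in the subgraph induced on $V\setminus D$.

### 2.2 Entropies

We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. All are measured in bits and take values in $[0,\infty]$. We take entropies only of discrete variables, but the conditioning variables are arbitrary. For discrete $S$, the chain rule gives

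$$I(A:B\mid C)\le I(A:B\mid C,S)+H(S\mid C).\tag{1}$$

We also use a standard bound. If $X\perp Y\mid Z$ under a distribution $Q$, then

$$I_P(X:Y\mid Z)\le \mathrm{KL}(P\,\|\,Q).\tag{2}$$

To see this, restrict both distributions to $(X,Y,Z)$. Their divergence is then the sum of $I_P(X:Y\mid Z)$ and the divergences between the laws of $Z$, of $X$ given $Z$, and of $Y$ given $Z$.

## 3 $f$-separation Constraints

We first recall the result to be improved.

**Theorem 3 (Finkelstein et al. [1]).** *Let $D$ be discrete and let $(A\perp_e B\mid C\text{ upon }\neg D)$. Let $E$ be one of $\emptyset$, $C$ and $A\cup C$, and suppose that $E$ contains no descendant of $D$. Then*

$$I(A:B\mid C,D)\le H(D\mid E).$$

*In the last two cases this also holds conditionally on each value of $C$.*

The case $E=A\cup C$ appears in [1] as $I(A:B,D\mid C)\le H(D\mid C)$, which is obtained by adding $I(A:D\mid C)$ to both sides.

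From now on, $A,B,C,D,E$ are arbitrary subsets of $V$ and the variables in $D$ are discrete. The set $C$ denotes the entire conditioning set, so it may contain all, part or none of $D$. Put

$$W=\mathrm{an}(E),\qquad D_1=D\cap W,\qquad D_2=D\setminus W.$$

**Definition 4 ($f$-separation).** Construct the following objects.

1. Let $R$ be the set of vertices joined to $E$ in $M_{\mathcal G}(E)$ by a path that avoids $C$.
2. For $d\in D_2$, let $\mathcal G_d$ be $\mathcal G$ with all edges into $D_2\setminus\{d\}$ deleted, and let $M_d=M_{\mathcal G_d}(E\cup\{d\})$. Let $\pi(d)$ be the set of vertices of $(R\cup D)\setminus(C\cup\{d\})$ that are joined to $d$ in $M_d$ by a path whose interior avoids $R\cup C\cup D$.
3. Let $\mathcal G'$ be $\mathcal G$ with the parent set of each $d\in D_2$ replaced by $\pi(d)$.
4. Let $F$ be the set of vertices of $D\setminus C$ that cannot be reached from $R$ by a directed path of $\mathcal G'$ that avoids $C$.

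We write $(A\perp_f B\mid C\text{ upon }E\Rightarrow D)$ if $(A\perp_d B\mid C\cup F)$ holds in $\mathcal G'$.

We fix a topological order of $\mathcal G$ that lists $W$ first. Every vertex of $M_d$ other than $d$ precedes $d$, so $\mathcal G'$ is acyclic. A moral graph can be searched in linear time through the incidence graph of vertices and families. Hence the criterion can be checked in time $O((|D|+1)\,m)$, where $m$ counts the vertices and edges of $\mathcal G$.

For intuition, regard $C$ as an eavesdropper. The set $R$ consists of the vertices that can tell $E$ a secret. If $d\in D_2$ is a function of $E$, its secrets must come from $R$ or from earlier members of $D$, and $\pi(d)$ lists the possible senders. The members of $F$ receive no secret, so they are effectively observed.

Directed paths alone would not identify the senders. Consider $r\to c\leftarrow u\to d$ with the additional edge $c\to d$, and take $E=\{r\}$ and $C=\{c\}$. The only directed path from $r$ to $d$ passes through $C$. Yet for independent uniform bits $r$ and $u$, the equations $c=r\oplus u$ and $d=c\oplus u$ deliver $r$ secretly. The moral path $r-u-d$ records this possibility.

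### 3.1 Entropic Constraints from $f$-separation

**Theorem 5.** (Proof in Appendix A.) *The following are equivalent.*

1. *$(A\perp_f B\mid C\text{ upon }E\Rightarrow D)$.*
2. *There is a finite $\kappa$ such that every distribution in the model satisfies*
$$I(A:B\mid C)\le\kappa\,H(D\mid E).\tag{3}$$
3. *Every distribution in the model with $H(D\mid E)=0$ satisfies $A\perp B\mid C$.*

*If these conditions fail, then for every $n$ the model contains a distribution on finite state spaces with $H(D\mid E)=0$ and $I(A:B\mid C)\ge n$. If they hold, then (3) is valid with each of the following constants:*

- *(a) $\kappa=\max\{1,\ |D_2|+|F\cap D_2|\}$, in all cases;*
- *(b) $\kappa=2$, if $E\subseteq C$, or if no vertex of $C\setminus(D\cup W)$ is an ancestor of $D$;*
- *(c) $\kappa=1$, if $D\subseteq C$ and $E\subseteq A\cup C$.*

*These bounds remain valid after conditioning on any event of positive probability determined by $C\cap E$, and hence on almost every value of $C\cap E$.*

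For nonempty $D$, the constant in (a) is at most $2|D|$, and it is at most $|D|$ when $D\subseteq C$. Part (b) covers $I(A:B)$ and $I(A:B\mid D)$ for every choice of $E$. In general, however, the dependence on $|D|$ cannot be removed.

**Proposition 6.** (Proof in Appendix A.) *For every $n\ge1$ there is an $f$-separation relation with $|D|=n$ for which the least valid constant in (3) is $2n$. There is also one with $|D|=n$ and $D\subseteq C$ for which it is $n$. The constants in (b) and (c) cannot be lowered.*

### 3.2 Relating $f$-separation to $e$-separation

In case (c) the criterion takes a simple form.

**Corollary 7.** (Proof in Appendix A.) *Let $A,B,C,D$ be disjoint, and let $E$ be any subset of $A\cup C$. Then*

$$I(A:B\mid C,D)\le H(D\mid E)$$

*holds throughout the model if and only if $(A\perp_e B\mid C\cup D_1\text{ upon }\neg D_2)$. In that case it also holds conditionally on almost every value of $C\cap E$.*

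Theorem 3 is the "if" direction for $D_1=\emptyset$ and $E\in\{\emptyset,C,A\cup C\}$. The converse for $E=\emptyset$ is also proved in [1]. Section 4.1 shows that the other choices of $E$ give strictly stronger tests.

### 3.3 Relating $f$-separation to Equality Constraints

If $D=\emptyset$, then $\mathcal G'=\mathcal G$ and $F=\emptyset$, and Theorem 5 reduces to the soundness and completeness of $d$-separation.

For general $D$, the equivalence of conditions 1 and 3 identifies every conditional independence that follows from the DAG once $D$ is known to be a function of $E$. The set $E$ need not consist of parents of $D$. It may contain descendants of $D$, or variables related to $D$ only through hidden confounders. Condition 2 adds that each such independence is stable when the functional dependence holds only approximately.

## 4 Applications

### 4.1 Causal Discovery

Let $\mathcal G$ have hidden variables $u_1,u_2$ and edges

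$$a\leftarrow u_1\to d\leftarrow u_2\to b,\qquad a\leftarrow d\to b,\qquad u_1\to e.$$

This is the Unrelated Confounders graph with a proxy $e$ for one confounder. Suppose we wish to test it against the graph $\mathcal G^+$ that has the extra edge $d\to e$. Corollary 7, with $A=\{a,e\}$ and $E=\{e\}$, shows that $\mathcal G$ implies

$$I(a,e:b\mid d)\le H(d\mid e).\tag{4}$$

Take independent uniform bits $x_1,\dots,x_4$ and set

$$a=x_1,\qquad b=(x_1,x_2),\qquad e=(x_2,x_3),\qquad d=(x_3,x_4).$$

This distribution arises in $\mathcal G^+$ from $u_1=(x_1,x_2)$, $u_2=(x_1\oplus x_3,\,x_2\oplus x_4)$ and $d=u_1\oplus u_2$. It violates (4), whose sides equal $2$ and $1$.

Nevertheless, it satisfies every inequality that Theorem 3 gives for the observed variables of $\mathcal G$. Every $e$-separation relation among them deletes $d$ and separates $b$ from a subset of $\{a,e\}$. If the subset is a singleton, the left side of the inequality is $1$ and the right side is at least $H(d\mid a,e)=1$. If the subset is $\{a,e\}$, it contains a descendant of $d$. The only inequality is then $I(a,e:b\mid d)\le H(d)$, which reads $2\le2$.

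### 4.2 Graphs Without $e$-separation Relations

In the triangle scenario, each pair of the observed variables $x,y,z$ has its own hidden parent, so no two of them can be $e$-separated. Take $A=D=\{x\}$, $B=\{y\}$, $C=\emptyset$ and $E=\{z\}$. Then

$$R=\{z,u_{xz},u_{yz}\},\qquad \pi(x)=\{u_{xz}\},\qquad F=\emptyset.$$

Rewiring removes the edge $u_{xy}\to x$, which separates $x$ from $y$. Theorem 5(a) gives $I(x:y)\le H(x\mid z)$. This is the monogamy inequality of Fritz [4]. Thus one criterion accounts for both that inequality and those of Theorem 3.

## 5 Related Work

The closest work is [1], which rests on the $e$-separation theorem of Evans [3]. Evans's comparison of observed and interventional probabilities is also the basis of our Lemma 9. Entropic constraints for particular small graphs have been derived by elimination [5, 6, 7]. That method can produce inequalities not of the form (3), but it scales poorly, and failure to derive an inequality by it does not show that the inequality is invalid.

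Geiger, Verma and Pearl [8] gave a complete independence criterion for DAGs in which some nodes are functions of their own parents. Spirtes, Glymour and Scheines [9] give sufficient conditions under more general deterministic relations. We treat a single relation between arbitrary sets, and we know of no earlier complete criterion for this case. Nearby problems have no algorithmic solution. Implication from two DAGs is undecidable [10], and a recent preprint reports the same for general linear information inequalities [11].

The passage from condition 3 to condition 2 is a *relaxation* in the sense of Kenig and Suciu [12], who show that exact implications need not relax. Kenig [13] proved that $d$-separation relaxes with constant one, and Lemma 9 is a variant of that principle.

Our proofs borrow three further devices: parity constructions of the kind used to prove $d$-separation complete, the relaying of one-time pads from secure network communication [14], and the conditionally independent copy of Zhang and Yeung [15].

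## 6 Conclusion

We have shown that $f$-separation decides, in polynomial time, whether a conditional entropy controls a conditional mutual information in a hidden variable DAG. The resulting bounds are linear, have optimal worst-case constants, and strictly extend the entropic $e$-separation constraints.

We have not determined the least constant for each individual graph. It also remains to understand bounds by sums $\sum_i H(D_i\mid E_i)$, and to learn which of our inequalities survive when the hidden variables are quantum.

## References

1. N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser and R. W. Spekkens. Entropic inequality constraints from $e$-separation relations in directed acyclic graphs with hidden variables. *UAI*, 2021. arXiv:2107.07087.
2. S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.
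3. R. J. Evans. Graphical methods for inequality constraints in marginalized DAGs. arXiv:1209.2978, 2012.
4. T. Fritz. Beyond Bell's theorem: correlation scenarios. arXiv:1206.5115, 2012.
5. R. Chaves, L. Luft and D. Gross. Causal structures from entropic information: geometry and novel scenarios. arXiv:1310.0284, 2013.
6. J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.* 16, 2014.
7. M. Weilenmann and R. Colbeck. Analysing causal structures in generalised probabilistic theories. arXiv:1812.04327, 2018.
8. D. Geiger, T. Verma and J. Pearl. Identifying independence in Bayesian networks. *Networks* 20, 1990.
9. P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.
10. C. T. Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107, 2024.
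11. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
12. B. Kenig and D. Suciu. Integrity constraints revisited: from exact to approximate implication. arXiv:1812.09987, 2018.
13. B. Kenig. Approximate implication with d-separation. arXiv:2105.14463, 2021.
14. K. Jain. Security based on network topology against the wiretapping attack. *IEEE Wireless Communications* 11, 2004.
15. Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory* 44, 1998.

## Appendix A: Proofs

In Theorem 5, condition 2 clearly implies condition 3. We prove that condition 1 implies the bounds (a)–(c), and then construct the required distributions when condition 1 fails. Throughout, $N=W\setminus(R\cup C)$. Note that $E\subseteq R\cup(C\cap W)$.

**Lemma 8.**

- *(i) $(N\perp_d R\mid C\cap W)$ holds in $\mathcal G$.*
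- *(ii) If $s\in W$ and the family of $s$ meets $N$, then every directed path from $s$ to $E$ meets $C$.*
- *(iii) $F\cap W=D\cap N$, and $\pi(d)\subseteq F$ for every $d\in F\cap D_2$.*

*Proof.* By the definition of $R$, no edge of $M_{\mathcal G}(E)$ joins $N$ to $R$. This gives (i).

In (ii), a path avoiding $C$ would put $s$ in $R$. But $s$ equals or is adjacent to a vertex of $N$.

For (iii), the vertices of $D\cap R$ are reached by paths of length zero. A directed path of $\mathcal G'$ that ends in $W$ lies in $W$, so it cannot pass from $R$ to $N$ while avoiding $C$. Hence $F\cap W=D\cap N$. Finally, let $d\in D_2\setminus C$. A vertex of $\pi(d)\setminus F$ is reached from $R$ by a directed path avoiding $C$, and this path extends to $d$. So $d\in F$ forces $\pi(d)\subseteq F$. ∎

### Proof of Theorem 5: the bounds

Fix a distribution $P$ in the model and an event $\Omega$ determined by $C\cap E$, with $P(\Omega)>0$. In this part, all information quantities refer to $P_\Omega=P(\cdot\mid\Omega)$. Put

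$$h_1=H(D_1\mid E),\qquad h_2=H(D_2\mid E,D_1),$$

so that $h_1+h_2=H(D\mid E)$. Since $\Omega$ is determined by $C\cap W$, the independence given by Lemma 8(i) also holds under $P_\Omega$. Together with Lemma 8(iii), it gives

$$H(F\cap W\mid C)\le H(F\cap W\mid C\cap W)=H(F\cap W\mid C\cap W,R)\le h_1.\tag{5}$$

**Lemma 9 (Rewiring).** *Let $\widetilde{\mathcal G}$ be a DAG on $V$ that differs from $\mathcal G$ only in the parent sets of the vertices in some $S\subseteq D_2$. If $(X\perp_d Y\mid Z)$ holds in $\widetilde{\mathcal G}$ and $C\cap E\subseteq Z$, then*

$$I(X:Y\mid Z)\le\sum_{d\in S}H\big(d\mid \mathrm{pa}_{\widetilde{\mathcal G}}(d)\big).$$

*Proof.* For $d\in S$, let $q_d$ be the conditional probability mass function of $d$ given $\mathrm{pa}_{\widetilde{\mathcal G}}(d)$ under $P_\Omega$. Define $Q$ in the model of $\widetilde{\mathcal G}$ by using the kernels $q_d$ on $S$ and the original equations elsewhere. The equations in $W$ are unchanged, so $Q(\Omega)=P(\Omega)$. As $Z$ determines $\Omega$, we have $X\perp Y\mid Z$ under $Q_\Omega$.

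For each value $s$ of $S$, let $\mu_s$ be the law of $V$ under the intervention that sets $S$ to $s$. This law is the same in both models. Put $\mu=\sum_s\mu_s$.

The event $S=s$ occurs exactly when each equation of $S$, evaluated at the intervened values of its parents, returns its component of $s$. On that event the actual and intervened values agree. Moreover, the noises of $S$ are independent of the intervened values. Hence the density of $P$ with respect to $\mu$ is a product of probabilities, and so is at most $1$. In the same way, the density of $Q$ is $q=\prod_{d\in S}q_d$.

Almost surely under $P_\Omega$ we have $q>0$, and therefore $dP_\Omega/dQ_\Omega\le1/q$. Thus

$$\mathrm{KL}(P_\Omega\|Q_\Omega)\le\mathbb E_{P_\Omega}[-\log q]=\sum_{d\in S}H\big(d\mid \mathrm{pa}_{\widetilde{\mathcal G}}(d)\big).$$

Now apply (2). ∎

For $d\in D_2$, let $T_d$ consist of $\pi(d)$ and the vertices of $M_d$ that lie in $C\setminus\{d\}$. This set contains $C\cap E$.

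**Lemma 10.** *For every $d\in D_2$, we have $H(d\mid T_d)\le h_2$.*

*Proof.* Let $S$ be the set of vertices of $D_2$ that precede $d$, and let $K=E\cup D_1\cup S$. Form $\widetilde{\mathcal G}$ by making the parents of each vertex of $S$ the set $E\cup D_1$ together with the earlier vertices of $S$. We claim that $(d\perp_d K\mid T_d)$ holds in $\widetilde{\mathcal G}$.

The vertices of $M_d$, together with $S$, form an ancestral set of $\widetilde{\mathcal G}$ that contains $d$, $K$ and $T_d$. Each edge of its moral graph either has both ends in $K$ or is an edge of $M_d$. Consider a path in this moral graph from $d$ to $K$. Since $d\notin K$ and $K\subseteq R\cup C\cup D$, the path has a first vertex $x$ after $d$ that lies in $R\cup C\cup D$. The segment from $d$ to $x$ uses no edge inside $K$, so it is a path of $M_d$. Hence $x\in T_d$, which proves the claim.

Lemma 9 and the chain rule give $I(d:K\mid T_d)\le H(S\mid E,D_1)$. Therefore

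$$H(d\mid T_d)\le I(d:K\mid T_d)+H(d\mid K)\le H(S,d\mid E,D_1)\le h_2.\qquad∎$$

Now assume condition 1.

**Part (a).** Give each $d\in D_2$ the parent set $T_d$. The resulting DAG differs from $\mathcal G'$ only by edges out of $C$. By (S), it separates $A$ from $B$ given $C\cup F$. Lemmas 9 and 10 yield

$$I(A:B\mid C,F)\le|D_2|\,h_2.$$

For $d\in F\cap D_2$, Lemma 8(iii) shows that $T_d$ consists of vertices of $C$ and earlier vertices of $F$. The chain rule, (5) and Lemma 10 then give

$$H(F\mid C)\le h_1+|F\cap D_2|\,h_2.$$

By (1), $I(A:B\mid C)\le h_1+(|D_2|+|F\cap D_2|)\,h_2$, which proves (a).

**Part (b).** Let $J=(C\cup F)\cap W$. Let $U$ consist of the variables in $N\setminus D$ and all the noises $\epsilon_v$ with $v\notin W$. The sets $R$, $J$ and $N\setminus D$ partition $W$, so $(R,J,U)$ determines every variable. Lemma 8(i), weak union and the independence of the noises give $U\perp R\mid J$.

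For $d\in D_2$, let $\partial(d)$ be the set of vertices of $R\cup J\cup D_2$ that have a directed path of positive length to $d$ in $\mathcal G$ whose interior avoids $W\cup D$. Substituting the structural equations into one another gives $d=g_d(\partial(d),U)$ for some function $g_d$. We claim that

$$\partial(d)\subseteq\pi(d)\cup C\cup F.\tag{6}$$

If $E\subseteq C$, then $R=\emptyset$ and $D\subseteq C\cup F$, so (6) is immediate. Under the other hypothesis of (b), the interiors of the paths just described also avoid $C$. These are paths of $M_d$, so (6) follows from the definition of $\pi(d)$.

Draw $U'$ from the conditional law of $U$ given $(R,J,D_2)$, conditionally independently of $U$. Then $(R,J,D_2,U')$ has the same law as $(R,J,D_2,U)$. In particular, $U'\perp R\mid J$, and $d=g_d(\partial(d),U')$ almost surely for each $d\in D_2$. Since $(R,J,U)$ determines $D_2$,

$$I(U':R,U\mid J)=I(U':U,D_2\mid R,J)=I(U':D_2\mid R,J)\le h_2.\tag{7}$$

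The last step uses $E\cup D_1\subseteq R\cup J$.

Let $Q$ be the law of $(R,J,U,U')$ that has the same $(R,J,U)$ and $(J,U')$ marginals and makes $U'$ independent of $(R,U)$ given $J$. By (7), the divergence of the actual law from $Q$ is at most $h_2$.

Now compute the variables outside $W$ in topological order, using $g_d(\partial(d),U')$ for $d\in D_2$ and the original equations for the rest. Under the actual law this returns their actual values. Under $Q$ it gives a structural equation model conditioned on $\Omega$. In that model, $U'$ is a new vertex with parents $J$, and each $d\in D_2$ has parents $\partial(d)\cup\{U'\}$.

Delete from this graph the edges out of $C\cup F\cup\{U'\}$. By (6), what remains is a subgraph of $\mathcal G'$ and the isolated vertex $U'$. By (S), $A\perp B\mid C,F,U'$ under $Q$. Data processing and (2) now give

$$I(A:B\mid C,F,U')\le h_2.$$

By (6) and Lemma 8(iii), $\partial(d)\subseteq C\cup F$ for $d\in F\cap D_2$. By induction along the order, $(C,J,U')$ therefore determines $F$. Using (7) again, we find

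$$I(A:B\mid C,J)\le I(A:U'\mid C,J)+I(A:B\mid C,J,U')\le 2h_2.$$

Finally, (1) and (5) give $I(A:B\mid C)\le h_1+2h_2$, which proves (b).

**Part (c).** Here $F=\emptyset$. Let $\mathcal G^-$ be $\mathcal G$ with all edges into $D_2$ deleted. It is a subgraph of $\mathcal G'$, so

$$(A\perp_d B\mid C)\text{ holds in }\mathcal G^-.\tag{8}$$

Form $\widetilde{\mathcal G}$ from $\mathcal G^-$ by making the parents of each $d\in D_2$ the set $E\cup D_1$ together with the earlier vertices of $D_2$. All the new families lie in $A\cup C$. Hence the ancestors of $A\cup B\cup C$ do not change, and every new moral edge has both ends in $A\cup C$. A shortest moral path from $A$ to $B$ that avoids $C$ has only one vertex in $A$, so it uses no new edge. Thus the separation (8) also holds in $\widetilde{\mathcal G}$. Lemma 9 and the chain rule give $I(A:B\mid C)\le h_2$. ∎

### Proof of Theorem 5: completeness

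Suppose that condition 1 fails. We construct a distribution on finite state spaces with $H(D\mid E)=0$ and $I(A:B\mid C)\ge1$. Taking $n$ independent copies then finishes the proof.

Each vertex will store a finite list of bits. Each stored bit is a linear form over $\mathbb F_2$ in independent uniform noise bits. To *send* a bit along a directed path means that every vertex of the path stores a copy of it.

**Step 1: a model on $\mathcal G'$.** Choose a path $v_0,\dots,v_k$ from $A$ to $B$ in $M_{\mathcal G'}(A\cup B\cup C\cup F)$ that avoids $C\cup F$. Let $t_i$ be a witness of the edge $v_{i-1}v_i$.

Each $t_i$ is an ancestor of $A\cup B\cup C$ in $\mathcal G'$. To see this, follow a directed path from $t_i$ to its first vertex $z$ in $A\cup B\cup C\cup F$. If $z\in F\cap W$, the path can be continued within $W$ to $C$, by Lemma 8(ii) and (iii). If $z\in F\cap D_2$, then the whole family of $z$ in $\mathcal G'$ lies in $F$. This forces $z=t_i$ and $v_i\in F$, a contradiction.

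Give each $v_i$ a fresh uniform *key* $b_i$. If $v_i\notin D_2$, it generates the key itself. If $v_i\in D_2$, the key is generated in $R$ and sent to $v_i$ along a directed path of $\mathcal G'$ that avoids $C$. Such a path exists because $v_i\notin C\cup F$, and it necessarily avoids $F$.

The witness $t_i$ stores $m_i=b_{i-1}+b_i$ and sends it to one of $A$, $B$, $C$. Define three bits:

- $\alpha$ is $b_0$ plus the sum of the $m_i$ sent to $A$;
- $\beta$ is $b_k$ plus the sum of the $m_i$ sent to $B$;
- $\gamma$ is the sum of the $m_i$ sent to $C$.

These are linear functions of $A$, $B$ and $C$ respectively, and $\alpha+\beta+\gamma=0$. The vertices of $D_2$ use no noise of their own, and the vertices of $C\cup F$ store only bits $m_i$. When all keys equal $1$, every $m_i$ vanishes and $\alpha=1$.

**Step 2: simulation in $\mathcal G$.** Each vertex has a *main register*, with one position for each bit it stored in Step 1. It may also store auxiliary bits. A vertex outside $D_2$ has the same parents in both graphs. It fills its main register by the rule of Step 1, applied to its own keys and its parents' main registers.

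For the vertices of $D_2$ we use the following *relay*. Let $u_0,\dots,u_l$ be vertices such that $u_{j-1}$ and $u_j$ lie in the $\mathcal G$-family of a vertex $s_j$, for each $j\ge1$. Let $y$ be a main bit of $u_0$, and put $p_0=y$. For $j\ge1$, the vertex $u_j$ generates and stores a fresh uniform *pad* $p_j$, and $s_j$ stores the *check* $n_j=p_{j-1}+p_j$. Then

$$y=p_l+\sum_{j=1}^l n_j.$$

Let $d\in D_2$ and $x\in\pi(d)$. Choose a shortest path $x=u_0,\dots,u_l,d$ in $M_d$ whose interior avoids $R\cup C\cup D$. No child of $d$ in $\mathcal G_d$ is a vertex of $M_d$, so $u_l$ is a parent of $d$. Let $s_j$ be a witness of $u_{j-1}u_j$. Minimality gives $s_j\ne d$. The other vertices of $D_2$ have no parents in $\mathcal G_d$, so they witness no edge. Thus $s_j\notin D_2$, and its family is the same in $\mathcal G_d$ as in $\mathcal G$.

For each main bit $y$ of $x$, run a separate relay on $u_0,\dots,u_l$, and route its checks as follows.

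- If $s_j\notin W$, then $s_j$ has a directed path to $d$ in $\mathcal G_d$. Apart from $d$, this path avoids $W\cup D$. Send $n_j$ along it as far as the parent of $d$.
- If $s_j\in W$, send $n_j$ to $E$. In this case $u_j\in N$, so the route meets $C$ by Lemma 8(ii).

Let $O$ be the linear span of all checks of the second kind. Every element of $O$ is a function of $E$, and is also a function of $C$.

From its parents in $\mathcal G$, the vertex $d$ can compute

$$\hat y=p_l+\sum_{j:\,s_j\notin W}n_j\ \in\ y+O.$$

It fills its main register by the rule of Step 1, using each $\hat y$ in place of $y$, and it stores nothing else. By induction along the topological order, every main bit differs from its Step 1 value by an element of $O$.

**Step 3: disclosure to $E$.** For each main bit of each $x\in R$, run a relay along a path from $x$ to $E$ in $M_{\mathcal G}(E)$ that avoids $C$, and send all its checks to $E$. Then $E$ holds $p_l$ and all the checks, so it determines the bit and all the pads of that relay.

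Each $x\in D_1\setminus R$ sends its main bits to $E$ along a directed path. By Lemma 8(iii), such an $x$ lies in $C\cup F$. This step takes place within $W$ and changes no main register.

The construction is a structural equation model on $\mathcal G$. Each vertex first computes its main register and pads, and then its checks and copies, using only its parents and its own noise.

**Step 4: $D$ is a function of $E$.** By Step 3, $E$ determines the main registers of $R\cup D_1$. The main register of $d\in D_2$ is a function of those of $\pi(d)$ and of elements of $O$. By induction, $E$ determines it too.

The vertices of $D_2$ have no auxiliary bits. An auxiliary bit at a vertex of $D_1$ is either sent to $E$ or is a pad from Step 3, so $E$ determines it. Hence $H(D\mid E)=0$.

**Step 5: $A$ and $B$ share a bit given $C$.** Let $\hat\alpha,\hat\beta,\hat\gamma$ be the linear functions of Step 1, evaluated on the main registers. Their sum lies in $O$. Thus $\hat\alpha$ is a function of $A$, and is also a function of $(B,C)$.

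Define an assignment $\omega$ of the noise bits as follows. Set every key to $1$. In each relay, set all pads to the value that the relayed bit takes in Step 1 when every key is $1$. By induction along the topological order, at $\omega$ every main bit has its Step 1 value and every check is $0$.

The vertices of $C$ store no pads. They store only checks and main bits of vertices in $C\cup F$, and all of these vanish at $\omega$. On the other hand, $\hat\alpha(\omega)=1$.

Adding $\omega$ to the noise therefore preserves the noise distribution, fixes $C$ and flips $\hat\alpha$. So $\hat\alpha$ is uniform given $C$, and

$$I(A:B\mid C)\ge I(\hat\alpha:B\mid C)=H(\hat\alpha\mid C)=1.\qquad∎$$

### Proof of Proposition 6

For $i=1,\dots,n$, let $e_i,e_i',u_i,u_i'$ be independent uniform bits at parentless vertices. Define the remaining vertices over $\mathbb F_2$ by

$$c_i=e_i+u_i,\qquad c_i'=e_i'+u_i',\qquad d_j=u_j+u_j'+\sum_{i\ne j}(c_i+c_i'),$$

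$$a=(u_1,\dots,u_n,d_1,\dots,d_n),\qquad b=(u_1',\dots,u_n',d_1,\dots,d_n).$$

The parents of each vertex are the variables in its equation. Take $A=\{a\}$, $B=\{b\}$, $C=\{c_i,c_i'\}_i$, $D=\{d_j\}_j$ and $E=\{e_i,e_i'\}_i$.

Here $W=R=E$. In $M_{d_j}$, every edge leaving $\{d_j,u_j,u_j'\}$ ends in $C$. Hence $\pi(d_j)=\emptyset$ for all $j$, and $F=D$. After the edges out of $C\cup D$ are deleted from $\mathcal G'$, the vertices $a$ and $b$ lie in different components. So $f$-separation holds. The same argument applies with $C\cup D$ as the conditioning set.

Since

$$d_j=\sum_i(u_i+u_i')+\sum_{i\ne j}(e_i+e_i'),$$

we have $H(D\mid E)=1$. The set $C$ is independent of the vectors $(u,u')$. Given $C$, knowing $D$ is equivalent to knowing $u+u'$. It follows that

$$I(a:b\mid C)=2n,\qquad I(a:b\mid C,D)=n.$$

These values match the constants of Theorem 5(a).

Finally, take $n=1$, remove $e_1,e_1',c_1,c_1'$, and let $E=\emptyset$. Then $I(a:b)=2H(d_1)$ and $I(a:b\mid d_1)=H(d_1)=1$. These attain the constants in (b) and (c). ∎

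### Proof of Corollary 7

Apply Theorem 5 with $C\cup D$ as the conditioning set. Deleting the edges out of $D_2$ in $\mathcal G^-$ isolates the vertices of $D_2$. By (S), the stated $e$-separation relation is therefore equivalent to (8) for this conditioning set.

The proof of part (c) derives the inequality and its conditional version from (8) alone. Conversely, the inequality implies $f$-separation by Theorem 5, and $f$-separation implies (8). ∎
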